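# Learning rational functions and neural networks from noisy samples under arbitrary input distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that rational functions can be learned from noisy samples in time polynomial in the number of their coefficients, under every input distribution and with no lower bound on the denominator. For noise of constant variance, the squared $L^2$-error of our predictor is at most $\eta^2+\varepsilon$, where $\eta$ is the uniform distance of the target from the rational class. It follows that rational neural networks of fixed architecture are learnable in polynomial time. Networks of fixed depth and polylogarithmic width with sigmoid, ReLU or softmax units are learnable in time quasi-polynomial in the weight norm and in $1/\varepsilon$. This answers, in the sense of improper learning, a question of Telgarsky.

## 1 Introduction

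Many learning algorithms for neural networks come from approximation theory. One approximates the unknown network by a polynomial and fits that polynomial by linear or kernel regression [14, 15, 25, 28]. This tolerates label noise and works for all input distributions on the unit ball. However, polynomials resolve sharp transitions poorly. For weights of norm $B$ and accuracy $\varepsilon$, the running times are exponential in a power of $B$ for sigmoid networks, and in a power of $B/\varepsilon$ for ReLU networks. The algorithm of [6] for deep ReLU networks is also exponential in $1/\varepsilon$, although it assumes Gaussian inputs and exact labels.

Rational functions approximate much better. Newman [23] showed that degree $\mathcal O(\log^2(1/\varepsilon))$ suffices for the absolute value, and Telgarsky [27] extended this to ReLU networks. Networks with rational activations inherit these advantages [4, 26]. Among his open problems, Telgarsky asks whether rational functions can "be used to design algorithms for training neural networks". He also names the obstacle: it is not clear how to minimize a loss over rational functions.

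For exact or uniformly accurate data, fitting a quotient $p/q$ with $q>0$ reduces to linear programming [8]. Rational approximation has likewise been used to learn intersections of halfspaces from exact labels [18]. For noisy data, classical methods minimize the linearized residual $p(x)-yq(x)$, possibly with reweighting or a bias correction [3, 20, 22, 24]. To our knowledge, no method was known to learn from such data in polynomial time under every input distribution, even for quotients of two affine functions and Gaussian noise.

The difficulty is that the linearized residual weights the squared error at $x$ by $q(x)^2$, and the denominators of good approximants vary enormously. Newman's function of degree $n$ has error $\exp(-\Theta(\sqrt n))$, while its denominator varies by a factor $\exp(\Omega(n^{3/2}))$ on $[-1,1]$. A small weighted error therefore need not say anything about the region where $q$ is small.

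Our approach uses the fact that a *pointwise* bound on the conditional risk survives every reweighting of the inputs. This principle comes from the learning of halfspaces with Massart noise. From that literature we take region-by-region prediction [10], Forster transforms [11, 13], and normalization by the confidence of the current hypothesis [7, 12]. The last device also appears in the Sanathanan–Koerner iteration [24]. For rational regression, the pointwise bound is a quadratic inequality in the coefficients of $(p,q)$. It is not convex, but it can be handled by linear algebra.

**Contributions.** We give two algorithms for quotients of linear combinations of $N$ given functions. The first is a recursion of rank-two matrix updates. It allows adversarial inputs, and its sample size is nearly linear in $N$ and logarithmic in the range of the denominator. The second uses independent examples and has no dependence on the denominator. They turn uniform rational approximation theorems into learning algorithms, which we apply to neural networks. Our predictors are not networks of the target architecture. For ReLU networks this is unavoidable: under Gap-ETH, fitting two ReLUs by two ReLUs is impossible in time $2^{o(1/\varepsilon)}$ times a polynomial, even with exact labels [16].

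**Structure of the paper.** Section 2 introduces the model and the lemmas. Subsection 3.1 contains the two learning theorems, and Subsection 3.2 applies them to networks.

## 2 Auxiliary results

We write $|\cdot|$ for the Euclidean norm and $\operatorname{clip}$ for the projection of $\mathbb R$ onto $[-1,1]$. Running times count operations on real numbers.

**Definition 1 (Rational functions).** A *dictionary* is a known measurable map $\varphi:\mathcal X\to\mathbb R^N$. A rational function over $\varphi$ is a quotient $r=p/q$ with $p=\langle a,\varphi\rangle$ and $q=\langle b,\varphi\rangle$, where $a,b\in\mathbb R^N$. The monomials of degree at most $D$ on $\mathbb R^d$ give the rational functions of degree at most $D$, with $N=\binom{d+D}{D}\le(d+1)^D$.

**Definition 2 (Noise model).** Let $M\ge1$ be known. A random pair $(x,y)\in\mathcal X\times\mathbb R$ is *admissible* if, almost surely, $f(x):=\mathbb E[y\mid x]$ lies in $[-1,1]$ and $\mathbb E[y^4\mid x]\le M^4$. A rational function $r=p/q$ *fits at level* $\theta_*\in[0,M^2]$ if, almost surely,

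$$q(x)\ne0\qquad\text{and}\qquad\mathbb E[(y-r(x))^2\mid x]\le\theta_*.\tag{1}$$

The denominator may change sign and be arbitrarily small. For every $t\in\mathbb R$,

$$\mathbb E[(y-t)^2\mid x]=(t-f(x))^2+\operatorname{Var}(y\mid x),\tag{2}$$

so clipping a prediction never increases its conditional risk. For $|t|\le1$, Minkowski's inequality gives $\mathbb E[(y-t)^4\mid x]\le16M^4$ and $\mathbb E[(y-t)^2\mid x]\le4M^2$.

We first describe one step of the recursive algorithm. Let $S\in\mathbb R^{2N\times2N}$ be positive definite, let $\varphi(x)\neq0$, and put $u=(\varphi(x),0)$ and $v=(0,\varphi(x))$. Define

$$P=u^\top S^{-1}u,\quad C=u^\top S^{-1}v,\quad Q=v^\top S^{-1}v,\quad W=\max\Big(Q,\frac{P}{16M^2}\Big).$$

For a parameter $\theta$, the prediction and the update direction are

$$\hat y=\operatorname{clip}(C/Q),\qquad G=\frac{(u-yv)(u-yv)^\top-\theta\,vv^\top}{W}.\tag{3}$$

The update $S\mapsto S+\kappa G$ is a mirror descent step for $S^{-1}$ with the log-determinant barrier (see [1] for barriers in online learning). The next lemma shows that a risk well above $\theta$ forces the determinant to grow.

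**Lemma 3.** *Fix $S$ and $x$, and let $y$ satisfy $|\mathbb Ey|\le1$ and $\mathbb Ey^4\le M^4$. Let $0\le\theta\le3M^2$ and $0<\kappa\le1/(6M^2)$. Then $S+\kappa G$ is positive definite for every value of $y$, and*

$$\mathbb E\log\det(S+\kappa G)-\log\det S\ \ge\ \kappa\big(\mathbb E(y-\hat y)^2-\theta\big)-\kappa^2(35M^2)^2.$$

*Proof.* Put $z=S^{-1/2}(u-yv)$, $e=S^{-1/2}v$ and

$$Z=S^{-1/2}GS^{-1/2}=W^{-1}(zz^\top-\theta ee^\top).$$

Since $|e|^2=Q\le W$, all eigenvalues of $\kappa Z$ are at least $-\kappa\theta\ge-1/2$. This proves positive definiteness. As $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, we also obtain

$$\log\det(S+\kappa G)-\log\det S\ \ge\ \kappa\operatorname{tr}Z-\kappa^2\|Z\|_F^2.$$

From $|z|^2\le2P+2y^2Q$ we get $\|Z\|_F^2\le(32M^2+2y^2)^2+\theta^2$. Hence

$$\mathbb E\|Z\|_F^2\le(34M^2)^2+9M^4\le(35M^2)^2.$$

It remains to show $\mathbb E\operatorname{tr}Z\ge\mathbb E(y-\hat y)^2-\theta$. We have $C^2\le PQ$ and

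$$\operatorname{tr}Z=W^{-1}(P-2yC+y^2Q-\theta Q).$$

If $W=Q$, then $\operatorname{tr}Z\ge(y-C/Q)^2-\theta$, and the claim follows by clipping. If $W>Q$, then $P/W=16M^2$ and $|C|/W\le4M$. In this case

$$\mathbb E\operatorname{tr}Z\ge16M^2-8M-\theta\ge4M^2-\theta\ge\mathbb E(y-\hat y)^2-\theta.\qquad\square$$

The second algorithm uses the Forster decomposition of Diakonikolas, Tzamos and Kane [13], which we quote with accuracy parameter $1/2$.

**Lemma 4 ([13]).** *There is a randomized strongly polynomial algorithm that, given nonzero $\xi_1,\dots,\xi_n\in\mathbb R^N$, returns with high probability a subspace $V$ of dimension $k\ge1$ and a linear isomorphism $A:V\to\mathbb R^k$ with the following properties. The set $\mathcal I=\{i:\xi_i\in V\}$ has at least $kn/N$ elements, and*

$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\frac{(A\xi_i)(A\xi_i)^\top}{|A\xi_i|^2}\succeq\frac1{2k}I.$$

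Both properties can be checked, so repetition makes the failure probability as small as required. We use the lemma to predict well on a noticeable part of the input distribution.

**Lemma 5.** *Let $(x,y)$ be admissible, and let some rational function fit at an unknown level $\theta_*$. For $\varepsilon,\delta\in(0,1)$, an algorithm using $\operatorname{poly}(N,M,1/\varepsilon,1/\delta)$ independent examples and operations returns $\chi:\mathcal X\to[0,1]$ and $g:\mathcal X\to[-1,1]$ such that, with probability at least $1-\delta$,*

$$\mathbb E\chi(x)\ge\frac1{4N}\qquad\text{and}\qquad\mathbb E\big[\chi(x)(y-g(x))^2\big]\le(\theta_*+\varepsilon)\,\mathbb E\chi(x).$$

*Proof.* **Normalization.** Apply Lemma 4 to $\varphi(x_1),\dots,\varphi(x_n)$, which are nonzero by (1), with failure probability $\delta/3$. Define

$$\psi(x)=\frac{A\varphi(x)}{|A\varphi(x)|}\quad\text{if }\varphi(x)\in V\setminus\{0\},\qquad\psi(x)=0\quad\text{otherwise}.$$

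The empirical mean of $\psi\psi^\top$ is at least $I/(2N)$.

For a unit vector $b$ and $t\in[0,1]$, the event $\langle b,\psi(x)\rangle^2>t$ is the intersection of two quadratic inequalities in $\varphi(x)$, one of which expresses membership in $V$. As $V,A,b,t$ vary, these events form a class of VC dimension $\mathcal O(N^2)$. Take $n$ to be a large multiple of $N^2(N^2+\log(1/\delta))$. With probability at least $1-\delta/3$, all their empirical frequencies are then within $1/(4N)$ of their probabilities. Integration over $t$ yields

$$\Sigma:=\mathbb E\,\psi\psi^\top\succeq\frac1{4N}I.\tag{4}$$

**Estimation.** Let $z=(\psi(x),-y\psi(x))$ and $\Gamma=\mathbb Ezz^\top$. The upper left block of $\Gamma$ is $\Sigma$. Put $\tau=\varepsilon/(304N^2M^2)$. Let $\hat\Gamma$ be the empirical mean of $zz^\top$ over $\lceil12M^4/(\delta\tau^2)\rceil$ fresh examples, and let $\hat\Sigma$ be its upper left block. Since $\mathbb E|z|^4\le4M^4$, Chebyshev's inequality gives $\|\hat\Gamma-\Gamma\|_F\le\tau$ with probability at least $1-\delta/3$.

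For $w=(a,b)\in\mathbb R^{2k}$ and $\theta\ge0$, consider the quadratic form

$$F_\theta(w)=w^\top(\hat\Gamma+\tau I)w-\theta\,b^\top(\hat\Sigma-\tau I)b.$$

On the event just described,

$$0\le F_\theta(w)-\big(w^\top\Gamma w-\theta\,b^\top\Sigma b\big)\le2\tau|w|^2+2\tau\theta|b|^2.\tag{5}$$

The algorithm finds the smallest positive multiple $\theta\le2M^2$ of $\varepsilon/2$ for which $F_\theta$ is not positive definite. By symmetric Gaussian elimination it also finds $w=(a,b)\ne0$ with $F_\theta(w)\le0$. If any step fails, it returns $\chi=g=0$.

**Bound on $\theta$.** Let $r$ satisfy (1). Write its numerator and denominator on $V$ in the coordinates given by $A$. This gives $w_*=(a_*,b_*)$ with

$$\langle a_*,\psi\rangle=r\,\langle b_*,\psi\rangle\quad\text{almost surely}.$$

By (4) we have $\psi\neq0$ with positive probability, and $q\neq0$ almost surely. Hence $b_*\ne0$, and we rescale so that $|b_*|=1$. By (1),

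$$w_*^\top\Gamma w_*=\mathbb E\big[\langle b_*,\psi\rangle^2(y-r)^2\big]\le\theta_*\,b_*^\top\Sigma b_*.$$

Moreover, (1) and (2) imply $|r|\le2M$. Thus (4) gives $|a_*|^2\le4N\,\mathbb E\langle a_*,\psi\rangle^2\le16NM^2$, so $|w_*|^2\le17NM^2$. For every $\theta'\in[\theta_*+\varepsilon/2,\theta_*+\varepsilon]$, inequalities (4) and (5) now show

$$F_{\theta'}(w_*)\le-\frac{\varepsilon}{8N}+38NM^2\tau=0.$$

The search therefore succeeds with $\theta\le\theta_*+\varepsilon$.

**Output.** Since $\hat\Gamma+\tau I$ is positive definite, the vector found has $b\ne0$. Set

$$\chi=\frac{\langle b,\psi\rangle^2}{|b|^2},\qquad g=\operatorname{clip}\frac{\langle a,\psi\rangle}{\langle b,\psi\rangle},$$

with $g=0$ where $\chi=0$. Then $\mathbb E\chi\ge1/(4N)$ by (4). Clipping and (5) give

$$|b|^2\,\mathbb E[\chi(y-g)^2]\le w^\top\Gamma w\le\theta\,b^\top\Sigma b=\theta|b|^2\,\mathbb E\chi.\qquad\square$$

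For the applications we need a rational approximation of $\operatorname{sig}(t)=1/(1+e^{-t})$ on long intervals. It uses geometrically spaced scales, as in [23]. The grouping of poles below is the multipole idea of [21].

**Lemma 6.** *For $H\ge1$ and $0<\gamma\le1/2$, there is a rational function $s:\mathbb R\to(0,1)$ with positive denominator and degree $\mathcal O(\log^2(H/\gamma))$ such that $|s-\operatorname{sig}|\le\gamma$ on $[-H,H]$.*

*Proof.* The partial fraction expansion of $\tanh$ gives

$$\operatorname{sig}(t)=\frac12+\sum_{j\ge1}\frac{2t}{t^2+\lambda_j},\qquad\lambda_j=(2j-1)^2\pi^2.$$

Dropping the terms with $j>\lceil H/\gamma\rceil$ changes the sum by at most $\gamma/4$ on $[-H,H]$. Let $\Lambda_j$ be the smallest power of two with $\Lambda_j\ge\lambda_j$, and let $n=\lceil\log_2(1/\gamma)\rceil$. In each remaining term, replace $1/(t^2+\lambda_j)$ by

$$\sum_{i=0}^{n-1}\frac{(\Lambda_j-\lambda_j)^i}{(t^2+\Lambda_j)^{i+1}}=\frac1{t^2+\lambda_j}\bigg(1-\Big(\frac{\Lambda_j-\lambda_j}{t^2+\Lambda_j}\Big)^n\bigg).$$

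The last factor lies in $[1-\gamma,1]$, and all terms have the sign of $t$. Hence the additional error is at most $\gamma/2$, and the result $s(t)$ lies between $1/2$ and $\operatorname{sig}(t)$. Only $\mathcal O(\log(H/\gamma))$ distinct values $\Lambda$ occur, and $\prod_\Lambda(t^2+\Lambda)^n$ is a common denominator. $\square$

## 3 Main result

We first prove the two theorems on rational regression and then turn to neural networks.

### 3.1 Regression with rational functions

In the sequential setting, the learner sees $x_t$, predicts $\hat y_t$ and then sees $y_t$. The input $x_t$ may depend arbitrarily on the past. The conditional expectations in Definition 2 are taken given $x_t$ and the past.

**Theorem 7.** *Let $(x_t,y_t)_{t\le T}$ be admissible, and let a fixed rational function $p/q$ with $|a|^2+|b|^2=1$ fit at level $\theta_*$ in every round. Suppose that $|\varphi(x_t)|\le R\,|q(x_t)|$ for all $t$. There is an algorithm, given $M$, $R$ and $T$, whose predictions satisfy*

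$$\frac1T\sum_{t=1}^T\mathbb E(y_t-\hat y_t)^2\le\theta_*+cM^2\sqrt{\frac{N\log(2RT)}{T}}$$

*with an absolute constant $c$. It uses $\mathcal O(N^2)$ operations per round if $\theta_*$ is known, and $\mathcal O(N^2\sqrt T)$ otherwise.*

*Proof.* Note that $R\ge1$, and put $\Lambda=N\log(2RT)$. If $\Lambda>T$, predicting zero suffices. Otherwise let

$$\vartheta=\frac{M^2}{\sqrt T},\qquad\kappa=\frac1{18M^2}\sqrt{\frac\Lambda T}.$$

Assume first that we know some $\theta\in[\theta_*+\vartheta,\theta_*+2\vartheta]$. Start from $S_1=I$, predict by (3), and update $S_{t+1}=S_t+\kappa G_t$. By Lemma 3, all $S_t$ are positive definite. Their inverses are maintained by two Sherman–Morrison updates per round.

**Upper bound on the determinant.** Let $w=(a,b)$ and $U=ww^\top+\gamma I$ with $\gamma=1/(2R^2\sqrt T)$. Write $\mathbb E_t$ for expectation given $x_t$ and the past. These determine $W_t$, and

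$$W_t\,\mathbb E_t[w^\top G_tw]=q(x_t)^2\big(\mathbb E_t(y_t-r(x_t))^2-\theta\big)\le-\vartheta\,q(x_t)^2,$$

$$W_t\,\mathbb E_t\operatorname{tr}G_t\le(1+M^2)|\varphi(x_t)|^2\le2M^2R^2q(x_t)^2.$$

Since $2\gamma M^2R^2=\vartheta$, it follows that $\mathbb E_t\operatorname{tr}(UG_t)\le0$. Thus $\operatorname{tr}(US_t)$ is a nonnegative supermartingale, and

$$\gamma\,\mathbb E\operatorname{tr}S_{T+1}\le\mathbb E\operatorname{tr}(US_{T+1})\le1+2N\gamma.$$

The inequality of arithmetic and geometric means and Jensen's inequality now give

$$\mathbb E\log\det S_{T+1}\le2N\log\frac{\mathbb E\operatorname{tr}S_{T+1}}{2N}\le2N\log(1+R^2\sqrt T)\le4\Lambda.\tag{6}$$

**Risk bound.** Apply Lemma 3 conditionally in each round, sum over $t$ and use (6). This yields

$$\frac1T\sum_{t=1}^T\mathbb E(y_t-\hat y_t)^2\le\theta+\frac{4\Lambda}{\kappa T}+\kappa(35M^2)^2\le\theta_*+2\vartheta+141M^2\sqrt{\frac\Lambda T}.$$

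As $\Lambda\ge\log2$, this has the asserted form.

**Unknown level.** Run $J=\lfloor\sqrt T\rfloor+2$ copies with $\theta=\vartheta,2\vartheta,\dots,J\vartheta$. All these values are at most $3M^2$, and one lies in the required interval. Let $\ell_{t,j}\ge0$ be the squared loss of copy $j$ in round $t$. Average the predictions with weights $\pi_{t,j}\propto\exp(-\beta\sum_{i<t}\ell_{i,j})$.

The standard analysis of exponential weights [5], with $e^{-s}\le1-s+s^2/2$ for $s\ge0$, gives for every $j$

$$\sum_{t,i}\pi_{t,i}\ell_{t,i}\le\sum_t\ell_{t,j}+\frac{\log J}\beta+\frac\beta2\sum_{t,i}\pi_{t,i}\ell_{t,i}^2.$$

By convexity, the left side bounds the total loss of the averaged predictions. We have $\mathbb E_t\ell_{t,i}^2\le16M^4$. Choosing $\beta=M^{-2}\sqrt{\log J/T}$ therefore adds at most $9M^2\sqrt{\log J/T}$ to the average risk. Finally, $\log J\le2\Lambda$. $\square$

For independent, identically distributed examples, the mean of the $T$ prediction rules satisfies the same bound in expectation. In that setting we can also remove $R$ altogether, at the price of a larger polynomial.

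**Theorem 8.** *Let $(x,y)$ be admissible, and let some rational function over $\varphi$ fit at an unknown level $\theta_*$. For $\varepsilon,\delta\in(0,1)$, an algorithm using $\operatorname{poly}(N,M,1/\varepsilon,1/\delta)$ independent examples and operations returns $h:\mathcal X\to[-1,1]$ such that*

$$\mathbb E(y-h(x))^2\le\theta_*+\varepsilon$$

*with probability at least $1-\delta$. The value $h(x)$ can be computed from $\varphi(x)$ within the same time bound.*

*Proof.* Let $K=\lceil4N\log(2M^2/\varepsilon)\rceil$, and let $n$ be the sample size of Lemma 5 for the parameters $\varepsilon/2$ and $\delta/(2K)$. Start with the weight function $\rho_1\equiv1$.

In round $k\le K$, draw $n'$ fresh examples and keep each with probability $\rho_k(x)$. If fewer than $n$ are kept, stop. Otherwise apply Lemma 5 to the first $n$ of them, obtain $(\chi_k,g_k)$, and put $\rho_{k+1}=\rho_k(1-\chi_k)$. We take $n'$ to be a large multiple of $M^2\varepsilon^{-1}(n+\log(2K/\delta))$. By the Chernoff bound, a round with $\mathbb E\rho_k\ge\varepsilon/(2M^2)$ then stops with probability at most $\delta/(2K)$.

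The kept examples follow the distribution reweighted by $\rho_k(x)$. This does not change the law of $y$ given $x$, so admissibility and (1) continue to hold. With probability at least $1-\delta$, no round with $\mathbb E\rho_k\ge\varepsilon/(2M^2)$ stops, and every completed round satisfies

$$\mathbb E[\rho_k\chi_k(y-g_k)^2]\le\Big(\theta_*+\frac\varepsilon2\Big)\mathbb E[\rho_k\chi_k],\qquad\mathbb E\rho_{k+1}\le\Big(1-\frac1{4N}\Big)\mathbb E\rho_k.$$

On this event the final weight $\rho$ has $\mathbb E\rho\le\varepsilon/(2M^2)$, whether or not we stopped early.

Return $h=\sum_k\rho_k\chi_kg_k$, summed over the completed rounds. Since $\rho+\sum_k\rho_k\chi_k=1$, convexity gives

$$\mathbb E(y-h)^2\le\sum_k\mathbb E[\rho_k\chi_k(y-g_k)^2]+\mathbb E[\rho y^2]\le\theta_*+\frac\varepsilon2+M^2\,\mathbb E\rho\le\theta_*+\varepsilon.\qquad\square$$

We say that the noise has *constant variance* if $\operatorname{Var}(y\mid x)$ equals some number $\sigma^2$, which need not be known. This includes exact labels and all centered additive noise that is independent of $x$ and has a finite fourth moment.

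**Corollary 9.** *Let $(x,y)$ be admissible with noise of constant variance. Suppose that a rational function $r$ over $\varphi$ is defined almost surely and satisfies $|f(x)-r(x)|\le\eta\le1$ almost surely. Then, with the resources of Theorem 8 and with probability at least $1-\delta$, one obtains $h$ with*

$$\mathbb E(h(x)-f(x))^2\le\eta^2+\varepsilon.$$

*Proof.* Replace $M$ by $2M$. By (2), $r$ fits at level $\sigma^2+\eta^2$. Apply Theorem 8 and subtract $\sigma^2$, using (2) again. $\square$

**Remark 10 (Varying variance).** If the variance depends on $x$ in an unknown way, Theorem 8 still holds, but its benchmark involves the largest variance. We do not claim Corollary 9 in that case, and in particular not for a single binary label per input.

An unbiased estimate $\nu\in[0,\bar\nu]$ of $\operatorname{Var}(y\mid x)$, supplied with each example, restores the corollary. Adding $\pm\sqrt{\bar\nu-\nu}$ to $y$ with an independent random sign preserves $f$ and makes the variance equal to $\bar\nu$. For instance, given two conditionally independent labels $y',y''\in[-1,1]$ for the same input, take $y=(y'+y'')/2$ and $\nu=(y'-y'')^2/4$. Two labels per input thus suffice for arbitrary bounded, centered noise.

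**Remark 11 (Sharpness).** The term $\eta^2$ cannot be reduced. Let $x$ be uniform on a finite set much larger than the sample, let $f=\pm\eta$ have independent random signs, and take $r=0$. Every learner has expected squared error at least $\eta^2$ on the unseen inputs.

Replacing the pointwise condition (1) by its average would make the problem hard. A conjunction on $\{0,1\}^d$ is the uniform limit, as $\lambda\to\infty$, of $1/(1+\lambda\ell(x))$, where the affine function $\ell$ counts the violated literals. Suppose that its $\pm1$-valued version $g$ has correlation $\alpha$ with labels $y\in\{\pm1\}$. Then $\alpha g$ is a limit of rational functions of degree one and has risk $1-\alpha^2$. Any $h$ with risk at most $1-\alpha^2+\varepsilon$ has $\mathbb E[yh]\ge(\alpha^2-\varepsilon)/2$. By boosting, such a learner would learn DNF formulas in polynomial time [17], contrary to the random satisfiability assumption of [9].

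**Remark 12 (Comparison to linear methods).** A linear space that uniformly approximates all conjunctions within $1/3$ has dimension $2^{\Omega(\sqrt d)}$ [19]. Hence no feature space of polynomial dimension uniformly approximates the bounded rational functions of degree one. Corollary 9 learns this class in polynomial time.

### 3.2 Learning neural networks

**Definition 13 (Networks).** A network of depth $L$ and width $m$ computes vectors $z^0=x\in\mathbb R^d$ and $z^1,\dots,z^L\in\mathbb R^m$. Each coordinate of $z^l$ is a function, called a *unit*, of one or more affine forms in $z^{l-1}$. The output is an affine form in $z^L$. The network is *rational of degree $k\ge1$* if every unit is a quotient of polynomials of degree at most $k$.

The following degree count is essentially that of [27].

**Lemma 14.** *A rational network of degree $k$ computes a rational function of degree at most $(mk)^L$. Its denominator can be chosen nonzero at every input at which no unit has a vanishing denominator.*

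*Proof.* Suppose that the coordinates of $z^{l-1}$ are written over a common denominator $q$, with all degrees at most $\Delta$. For $l=1$ this holds with $q=1$ and $\Delta=1$. Substitute the affine forms into a unit, and multiply its numerator and denominator by $q^k$. Both become polynomials of degree at most $k\Delta$. Taking the product of the $m$ denominators gives a common representation of $z^l$ of degree at most $mk\Delta$. None of the factors vanishes at the inputs in question. The final affine form does not raise the degree. $\square$

**Corollary 15.** *Let $(x,y)$ be admissible with noise of constant variance. Let $f$ be computed by a rational network of depth $L$, width $m$ and degree $k$ whose denominators are almost surely nonzero. Then $f$ can be learned to squared $L^2$-error $\varepsilon$, with probability at least $1-\delta$, in time*

$$\operatorname{poly}\big((d+1)^{(mk)^L},M,1/\varepsilon,1/\delta\big).$$

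*Proof.* Combine Lemma 14 with Corollary 9 for $\eta=0$. $\square$

For a fixed architecture this is polynomial time. The activations may be unknown, and there is no bound on the inputs, the weights or the hidden values.

We now consider standard units. A *softmax gate* with $m'\le m$ experts is the function

$$(t,e)\mapsto\sum_{i=1}^{m'}\pi_i(t)\,e_i,\qquad\pi_i(t)=\frac{\exp t_i}{\sum_j\exp t_j},$$

applied to $2m'$ affine forms. The sigmoid, tanh and SiLU activations are gates with two experts. Gates and products also express mixtures of experts and softmax attention.

**Theorem 16.** *Fix $L$ and $M$. Let $(x,y)$ be admissible with noise of constant variance and $|x|\le1$. Let $f$ be computed by a network of depth $L$ and width $m$ whose units are softmax gates, ReLUs or products of two affine forms. Suppose that every affine form has a coefficient vector, bias included, of norm at most $B$, where $B\ge1$. Then, for $\varepsilon\in(0,1)$, the function $f$ can be learned to squared $L^2$-error $\varepsilon$, with probability at least $9/10$, in time*

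$$d\cdot\exp\Big(\mathcal O\big(m^{3L}\log^{2L+1}(2mB/\varepsilon)\big)\Big).$$

*Proof.* We approximate the units, control the accumulated error, and reduce the input dimension. Implied constants may depend on $L$ and $M$.

By induction over the layers, there is $H=(2mB)^{\mathcal O(1)}\ge1$ that bounds all affine forms. We choose it so that the bound persists when the first-layer forms and the outputs of the units are perturbed by at most $1$. Put

$$\gamma=\frac{\varepsilon}{4(4HmB)^{L+1}}.$$

**Approximation of the units.** We approximate each unit within $\gamma$ for arguments in $[-H,H]$. Products are already rational. For a ReLU, note that $|\max(t,0)-t\operatorname{sig}(2t/\gamma)|\le\gamma/2$. We then apply Lemma 6 on $[-2H/\gamma,2H/\gamma]$ with accuracy $\gamma/(2H)$.

For a gate, write

$$\pi_i(t)=\Psi\big((\operatorname{sig}(t_i-t_j))_{j\ne i}\big),\qquad\Psi(s)=\Big(1+\sum_j(1/s_j-1)\Big)^{-1}.$$

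For $s_j\in(0,1)$ we have $0<\Psi\le s_j$, and hence $0\le\partial_j\Psi=\Psi^2/s_j^2\le1$. Replace $\operatorname{sig}$ by the function of Lemma 6 for the interval $[-2H,2H]$ and accuracy $\gamma/(m^2H)$. This changes each $\pi_i$ by at most $\gamma/(mH)$, and the gate by at most $\gamma$.

All resulting units have nonvanishing denominators and degree $\mathcal O(m^2\log^2(2mB/\varepsilon))$. By Lemma 14, the modified network has degree at most

$$D=\mathcal O\big(m^{3L}\log^{2L}(2mB/\varepsilon)\big).$$

**Accumulated error.** For arguments in $[-H,H]$, each original unit is $3H$-Lipschitz in the maximum norm. For a gate, this holds because its gradients in $e$ and $t$ have $\ell^1$-norms at most $1$ and $2H$. Affine forms beyond the first layer are $mB$-Lipschitz.

Suppose that the first-layer forms are also perturbed by at most $\gamma$. By induction, the error in layer $l$ is at most $(4HmB)^l\gamma\le1$, so all arguments stay in $[-H,H]$. The output error is at most $\varepsilon/4$.

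**Dimension reduction.** Let $\Pi\in\mathbb R^{d'\times d}$ have independent uniform entries in $\{\pm1/\sqrt{d'}\}$. For $|w|\le B$ and $|x|\le1$, the Johnson–Lindenstrauss inequality [2] and polarization give

$$\mathbb P\big(|\langle\Pi w,\Pi x\rangle-\langle w,x\rangle|>\gamma\big)\le4\exp(-c'd'\gamma^2/B^2)$$

with an absolute constant $c'>0$. Let $\mathcal X_\Pi$ be the set of inputs for which all first-layer forms, of which there are at most $2m^2$, are preserved within $\gamma$. On $\mathcal X_\Pi$, the function $f$ is within $\varepsilon/4$ of a rational function of $\Pi x$ of degree at most $D$.

Use the monomials of degree at most $D$ in $\Pi x$ as the dictionary. Let $n$ be the sample size of Corollary 9 for accuracy $\varepsilon/2$ and failure probability $1/50$. Then $\log n=\mathcal O(D\log(d'+1)+\log(1/\varepsilon))$. Choosing $d'$ to be a large multiple of $(DB/\gamma)^3$ ensures

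$$8m^2\exp(-c'd'\gamma^2/B^2)\le\frac\varepsilon{2500\,n}.$$

By Markov's inequality, with probability at least $49/50$ over $\Pi$, the complement of $\mathcal X_\Pi$ has mass at most $\varepsilon/(50n)$. The sample is then within total variation distance $1/50$ of a sample conditioned on $\mathcal X_\Pi$, and Corollary 9 applies to that conditional distribution.

With probability at least $9/10$ overall, the squared error is therefore at most

$$\frac{\varepsilon^2}{16}+\frac\varepsilon2+\frac{4\varepsilon}{50n}\le\varepsilon.$$

The running time is $d\cdot\exp(\mathcal O(D\log d'))$, and $\log d'=\mathcal O(\log(2mB/\varepsilon))$. $\square$

**Remark 17 (Dependence on the weights).** For a fixed number of sigmoid units in one hidden layer, or a softmax mixture of a fixed number of affine experts, the bound is $d\cdot\exp(\mathcal O(\log^3(2B/\varepsilon)))$. It remains quasi-polynomial for every fixed depth and width polylogarithmic in $B/\varepsilon$. The kernel bounds of [14, 15, 25, 28] are exponential in the weight norm. In return, they allow more general noise and wider networks.

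## 4 Conclusions

Under noise of constant variance, a uniform rational approximation is enough for learning: under every input distribution, its error can be matched in $L^2$ in time polynomial in the number of coefficients. This gives polynomial-time learning of rational networks of fixed architecture. For narrow networks with standard units, it reduces the dependence on the weight norm from exponential to quasi-polynomial.

Two questions remain. One is whether the nearly linear sample size of Theorem 7 can be combined with the independence of the denominator in Theorem 8. The other is whether an efficient algorithm can improve the rate $T^{-1/2}$ in Theorem 7 to $T^{-1}$, up to logarithmic factors.
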